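# Capacity and Sparsity of Graphical Model Estimators under Total Positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the *M*-matrix constraint, with little or no penalty, yields a sparse and accurate Gaussian graphical model. The answer is governed by the *capacity* $\mathrm{Cap}\in[1,p]$, the reciprocal of the smallest variance of a convex combination of the standardized variables. For a precision matrix with $s$ nonzero entries, the maximum likelihood estimator has symmetrized Stein loss $O(s\log p/n+\mathrm{Cap}\sqrt{\log p/n})$ and, in expectation, $O(s\log p+\mathrm{Cap}\sqrt{n\log p})$ edges. These bounds allow unbounded condition numbers, and both capacity terms are necessary up to logarithmic factors. Strongly dependent models can therefore be estimated at the sparse rate without tuning. For weakly dependent models we find the limiting degree sequence: node $i$ receives about $\mu_i\sqrt{n\log(p^2/n)}$ false edges, where $\mu$ is the equilibrium measure. An $\ell_1$ penalty leaves this limit unchanged up to a sharp threshold.

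## 1 Introduction

Positive dependence is a natural assumption for asset returns (Agrawal et al., 2022) and for signals on graphs (Egilmez et al., 2017). A Gaussian vector is multivariate totally positive of order two (MTP₂) exactly when its precision matrix is an *M*-matrix (Karlin and Rinott, 1983). General sparse precision matrices are estimated with a tuned penalty, as in the graphical lasso (Friedman et al., 2008; Ravikumar et al., 2011). Much of the appeal of total positivity lies in the hope that the sign constraint can do the work of the penalty.

The constrained maximum likelihood estimator (MLE) exists from two observations, and its graph is observed to be sparse (Slawski and Hein, 2015; Lauritzen et al., 2019). The latter paper encloses this graph in a data-dependent supergraph and notes that its cliques have at most $n$ nodes. Soloff et al. (2020) bounded the symmetrized Stein loss by $O(p\sqrt{\log p/n})$. They also showed that the MLE does not adapt to a diagonal precision matrix, for which its loss is at least of order $p/\sqrt n$. Pavez (2022) proved consistency under Laplacian constraints. Echave-Sustaeta Rodríguez et al. (2026) find empirically that the estimated graph is much denser than the true one, and sparsify it afterwards.

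Ying et al. (2023) combined the constraint with a multi-stage weighted $\ell_1$ penalty. Their squared error bound of order $s\log p/n$ requires a tuned penalty, bounded eigenvalues, a minimum edge strength, and $n\gtrsim s\log p$. Their experiments show two further effects: the error stays level as the penalty decreases, and the false positive rate has a ceiling. This paper identifies a quantity that controls both the error and the number of edges at small penalties. It makes three contributions.

- We characterize, up to logarithmic factors, when the unpenalized MLE attains the sparse rate. For $n\le s$ the criterion is $\mathrm{Cap}\lesssim s/\sqrt n$. The upper bound also covers diagonally dominant *M*-matrices and every stage of the method of Ying et al. (2023).
- We bound the expected number of edges from above and below in terms of the capacity. For bounded-degree models of small capacity, the expected average degree of the MLE is $O(\log p)$.
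- For weakly dependent models we determine the asymptotic number of false edges, the nodes that receive them, and the penalty level at which their number drops.

The upper bound on the loss builds on the self-regularization of nonnegative least squares (Slawski and Hein, 2013; Meinshausen, 2013). The lower bound extends the use of the positive part of the sample covariance by Soloff et al. (2020). Counting active parameters by Gaussian integration by parts follows Stein (1981), Meyer and Woodroofe (2000), and Zou et al. (2007).

For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The norms $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ and the order $\le$ are entrywise. We take $p\ge3$ and write $L=\log p$ and $\varepsilon=\sqrt{L/n}$. Unless stated otherwise, positive constants $c,C$ depend only on the constants in the assumptions.

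## 2 Preliminaries and Problem Formulation

We first define the capacity of a model and then the estimators under study.

### 2.1 MTP₂ Gaussian Graphical Models and Capacity

Let $\mathcal M^p$ be the set of symmetric positive definite matrices with nonpositive off-diagonal entries. Their inverses are entrywise nonnegative, and their Schur complements are again *M*-matrices. A symmetric matrix $M$ with nonpositive off-diagonal entries is positive semidefinite whenever $Mv\ge0$ for some $v>0$.

Let $x\sim N(0,\Sigma)$ with $\Theta^\star=\Sigma^{-1}\in\mathcal M^p$. We choose units so that $\Sigma_{ii}=1$. Row $i$ of $\Theta^\star$ has $d_i$ nonzero entries, and we set $d=\max_id_i$ and $s=\sum_id_i$. Define
$$\mathrm{Cap}=\max_{\mu\ge0}\ \big(2\,\mathbf 1^\top\mu-\mu^\top\Sigma\mu\big).$$
As in classical potential theory, the maximizer $\mu$ is the *equilibrium measure* and $h=\Sigma\mu$ is the *equilibrium potential*. The optimality conditions give $h\ge\mathbf 1$, with $h_i=1$ whenever $\mu_i>0$. Hence $\mu\le\mathbf 1$ and
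$$\mathrm{Cap}=\mathbf 1^\top\mu=\mu^\top\Sigma\mu=h^\top\Theta^\star h=\min_{f\ge\mathbf 1}f^\top\Theta^\star f\in[1,p].$$
In financial terms, $\mu/\mathrm{Cap}$ is the long-only minimum variance portfolio of the standardized assets, and its variance is $1/\mathrm{Cap}$. Independent variables have capacity $p$.

### 2.2 Problem Formulation

The rows of $X\in\mathbb R^{n\times p}$ are $n\ge 2$ independent copies of $x$. Put $S=X^\top X/n$ and $\Xi=S-\Sigma$. Let $\mathcal S$ be convex with $\Theta^\star\in\mathcal S\subseteq\mathcal M^p$. Let $\Lambda$ be symmetric, with zero diagonal and entries in $[0,\lambda]$. On $\mathcal S$, the weighted $\ell_1$-regularized likelihood problem is
$$\widehat\Theta=\arg\min_{\Theta\in\mathcal S}F(\Theta),\qquad F(\Theta)=-\log\det\Theta+\langle\Theta,S-\Lambda\rangle.\tag{1}$$
After a change of units, every stage of the method of Ying et al. (2023) has this form, with or without diagonal dominance.

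The *uniform estimator* takes $\mathcal S=\mathcal M^p$ and a nonrandom $\Lambda_{ij}=\lambda$ for all $i\ne j$. Its edge set is $\widehat{\mathcal E}_\lambda$ and its degrees are $\deg(i)$. The case $\lambda=0$ is the MLE. With $W=\widehat\Theta^{-1}$, the uniform estimator satisfies
$$W\ge S-\Lambda,\quad\text{with equality on the diagonal and on }\widehat{\mathcal E}_\lambda.\tag{2}$$

We measure error by the symmetrized Stein loss
$$J=D(\widehat\Theta,\Theta^\star)+D(\Theta^\star,\widehat\Theta)=\langle\widehat\Theta-\Theta^\star,\Sigma-W\rangle,$$
where $D(A,B)=\operatorname{tr}(AB^{-1})-p-\log\det(AB^{-1})\ge0$. Neither the loss nor the graph of the MLE depends on the units.

## 3 Analysis of Estimation Error

**Assumption 3.1.** For some $K$, $\max_i\Theta^\star_{ii}\le K$ and $\max_ih_i\le K$.

*Remark 3.2.* The first condition says that each variable keeps a fraction $1/K$ of its variance given the others. The second holds for diagonally dominant models with comparable variances (Section 5). The assumption allows $\lambda_{\min}(\Theta^\star)$ to be of order $1/p$, and edges may be arbitrarily weak.

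The following deterministic bound is proven in Appendix A.2.

**Theorem 3.3.** *Under Assumption 3.1, let $\widehat\Theta$ solve (1), where $\Lambda$ may depend on the data. If $\delta\ge\|\Xi\|_{\max}+\lambda$ and $2048K^6d\delta^2\le1$, then*
$$J\le\delta\|\widehat\Theta-\Theta^\star\|_1\le896K^6s\delta^2+2\delta\,\mathrm{Cap}.$$

**Corollary 3.4.** *Under Assumption 3.1, let $n\ge Cd\log p$. With probability at least $1-p^{-10}$, simultaneously for all weights with $0\le\lambda\le K\varepsilon$,*
$$J\le\underbrace{C\,\frac{s\log p}{n}}_{\text{sparse rate}}+\underbrace{C\,\mathrm{Cap}\sqrt{\frac{\log p}{n}}}_{\text{cost of not tuning}}.$$

When $\mathrm{Cap}\le s\varepsilon$, every penalty level in this range, including zero, gives the sparse rate. The sample size condition involves the maximum degree $d$ in place of $s$.

The capacity term cannot be removed. The next result, proven in Appendix A.3, holds for each individual model.

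**Theorem 3.5.** *There is a universal $c>0$ such that, for every $\Theta^\star\in\mathcal M^p$ with $\mathrm{Cap}\ge\sqrt n$, the MLE satisfies*
$$\mathbb P\big(J\ge c\,\mathrm{Cap}/\sqrt n\big)\ge c.$$

Suppose that Assumption 3.1 holds and $Cd\log p\le n\le s$. For the MLE to attain $J=O(s\log p/n)$ with high probability, the condition $\mathrm{Cap}\lesssim s\sqrt{\log p}/\sqrt n$ is then sufficient, and $\mathrm{Cap}\lesssim s\log p/\sqrt n$ is necessary. The diagonal example of Soloff et al. (2020) is the extreme case $\mathrm{Cap}=p$.

## 4 Analysis of the Estimated Graph

A small loss does not by itself limit the number of edges, since many of them could have tiny weights. The next theorem, proven in Appendix A.4, counts every nonzero entry.

**Theorem 4.1.** *Under Assumption 3.1, if $n\ge Cd\log p$ and $0\le\lambda\le K\varepsilon$, then*
$$\mathbb E|\widehat{\mathcal E}_\lambda|\le C\big(s\log p+\mathrm{Cap}\sqrt{n\log p}\big).$$
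*If also $\mathrm{Cap}\ge\sqrt n$, then*
$$\mathbb E|\widehat{\mathcal E}_0|\ge c\,\mathrm{Cap}\,\frac{\sqrt n}{\log p}-Cp.$$

For exact asymptotics we bound the row sums of $\Sigma$, a quantity also used by Ravikumar et al. (2011).

**Assumption 4.2.** The models form a sequence with $p\to\infty$ and $\log n/\log\log p\to\infty$. For fixed $K$ and $c_0\in(0,1/2)$,
$$\max_i\Theta^\star_{ii}\le K,\qquad\Sigma\mathbf 1\le K\mathbf 1,\qquad n\le p^{2-c_0},\qquad d\le n^{1/2-c_0}.$$

This implies Assumption 3.1 and $\mathrm{Cap}\ge p/K$. The following limit law is proven in Appendix A.5.

**Theorem 4.3.** *Under Assumption 4.2, let $\tau=\sqrt{\log(p^2/n)/n}$.*

*(i) If $0\le\lambda\le(1-c_0)\tau$, then*
$$\frac1p\sum_{i=1}^p\mathbb E\left|\frac{\deg(i)}{\sqrt{n\log(p^2/n)}}-\mu_i\right|\longrightarrow0.$$
*In particular, in probability and in expectation, the number of false edges is*
$$\big(\tfrac12+o(1)\big)\,\mathrm{Cap}\,\sqrt{n\log(p^2/n)}.$$

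*(ii) If $(1+c_0)\tau\le\lambda\le\tau/c_0$, then $\mathbb E|\widehat{\mathcal E}_\lambda|=o\big(\mathrm{Cap}\sqrt{n\log(p^2/n)}\big)$.*

The false positive rate thus stays on a plateau of height $\mathrm{Cap}\sqrt{n\log(p^2/n)}/p^2$ until $\lambda$ reaches $\tau$. The proof shows why. To first order, the estimator soft-thresholds $\Xi_{ij}$ at a level $\lambda+v_iv_j$, where the vector $v$ is generated by positive definiteness. As $\lambda$ grows, $v$ shrinks and offsets it. Ying et al. (2020) found a related failure of the $\ell_1$ penalty under Laplacian constraints.

## 5 Examples

**Diagonally dominant models.** Suppose that, in the original units, the precision matrix $\Omega$ satisfies $\Omega\mathbf 1\ge0$ and the standard deviations are $\sigma_i$. Then
$$\mathrm{Cap}\le\sigma_{\max}^2\,\mathbf 1^\top\Omega\mathbf 1,\qquad\max_ih_i\le\sigma_{\max}/\sigma_{\min}.$$
Indeed, $f_i=\sigma_{\max}/\sigma_i$ satisfies $f\ge\mathbf 1$ and $\Theta^\star f\ge0$, which gives the first bound. The vector $y=(h-f)_+$ vanishes on the support of $\mu$. So $y^\top\Theta^\star y\le y^\top\Theta^\star(h-f)\le0$, and $h\le f$.

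**A lattice field.** Let $\Omega$ be the Laplacian of the cubic three-dimensional discrete torus plus $mI$, with $1/p\le m\le1$. The common variance $\sigma^2$ is bounded above and below, $h=\mathbf 1$, and $\mathrm{Cap}=\sigma^2mp$. For fixed $m$, in the regime of Theorem 4.3, the average degree of the MLE is asymptotic to $\sigma^2m\sqrt{n\log(p^2/n)}$. For $m\le\varepsilon$ and $n\ge C\log p$, its expectation is $O(\log p)$, and the loss is $O(p\log p/n)$ with high probability. The true graph is the same in both cases.

**Stars.** Take independent stars, each with $k\ge3$ leaves and hub–leaf correlation $\rho\in[1/(k-1),1)$, where $k$ and $\rho$ are fixed. The optimality conditions give $\mu_i=1/(1+(k-1)\rho^2)$ at the leaves and $\mu_i=0$ at the hubs. By Theorem 4.3, the average estimated degree of the hubs is negligible compared with that of the leaves. The MLE reverses the true ranking by degree.

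## 6 Conclusions

We have shown that the capacity determines how much regularization total positivity provides. When it is small, the MLE is nearly as sparse as the truth and attains the sparse rate. When it is large, the MLE has many false edges, and under weak dependence they are distributed according to the equilibrium measure. The general bounds leave logarithmic gaps. Edge counts under diagonal dominance or data-dependent weights are not covered here.

## Appendix A Proofs

Appendix A.1 contains four lemmas. The theorems are then proven in the order in which they were stated. Throughout, $\vartheta$ is the smallest eigenvalue among all $2\times2$ principal submatrices of $S$.

### A.1 Lemmas

**Lemma A.1.** *Let $\Theta$ be positive semidefinite with nonpositive off-diagonal entries. For every vector $g\ge0$,*
$$\sum_{i,j}|\Theta_{ij}|g_ig_j\le2\sum_i\Theta_{ii}g_i^2.$$
*In particular, $\|\Theta\|\le2\max_i\Theta_{ii}$ and $\|\Theta\|_1\le2\operatorname{tr}\Theta$. Moreover, $\vartheta\operatorname{tr}\Theta\le\langle\Theta,S\rangle$.*

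*Proof.* The two sides of the display differ by $g^\top\Theta g\ge0$; compare Soloff et al. (2020, Lemma 9). For the last claim take $g_i=\sqrt{S_{ii}-\vartheta}$. Then $|S_{ij}|\le g_ig_j$ for $i\ne j$, so $\langle\Theta,S-\vartheta I\rangle\ge g^\top\Theta g\ge0$. ∎

**Lemma A.2.** *Let $\Theta,\Theta_0$ be positive definite, let $B$ be symmetric, and put $\tilde B=\Theta_0^{1/2}B\Theta_0^{1/2}$. If $\|\tilde B\|\le1/2$, then*
$$\langle B,\Theta-\Theta_0\rangle\le D(\Theta,\Theta_0)+\|\tilde B\|_F^2.\tag{3}$$
*If $\|\Theta_0\|\le2K$ and $\|B\|\le1/(8K)$, then*
$$\langle B,\Theta-\Theta_0\rangle\le\tfrac12D(\Theta,\Theta_0)+8K^2\|B\|_F^2.\tag{4}$$

*Proof.* Rearranging $D(\Theta,(\Theta_0^{-1}-B)^{-1})\ge0$ bounds the left side of (3) by $D(\Theta,\Theta_0)-\log\det(I-\tilde B)-\operatorname{tr}\tilde B$. Now use $-\log(1-b)-b\le b^2$ for $|b|\le1/2$. Applying (3) to $2B$ gives (4). ∎

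We use Bernstein's inequality for a quadratic form $Y$ in a centered Gaussian vector. If $Y$ has variance $\sigma^2$, then the mean $\bar Y$ of $n$ independent copies satisfies
$$\mathbb P(\bar Y-\mathbb EY\ge t)\le\exp\big(-nt^2/(2\sigma^2+3\sigma t)\big).\tag{5}$$

**Lemma A.3.** *Suppose $\max_i\Theta^\star_{ii}\le K$ and $n\ge CL$. Then $\mathbb E\vartheta^{-4}\le C$ and $\mathbb E\|\Theta^\star\Xi\|_{\max}^4\le C\varepsilon^4$. The event*
$$\mathcal J=\{\|\Xi\|_{\max}+\|\Theta^\star\Xi\|_{\max}\le C\varepsilon,\ \vartheta\ge c\}$$
*has probability at least $1-p^{-10}$. The uniform estimator satisfies $\|\widehat\Theta\|_1\le2p/\vartheta$.*

*Proof.* The variable $(\Theta^\star x)_i$ has variance at most $K$, so the bounds on maxima follow from (5).

Each diagonal entry of the inverse of a $2\times2$ block of $S$ is distributed as $n/(\sigma^2\chi^2_{n-1})$, for a conditional variance $\sigma^2\ge1/K$. Hence $\mathbb P(\vartheta\le t)\le p^2(Ct)^{(n-1)/2}$, which gives the claims on $\vartheta$.

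By (2), $\langle\widehat\Theta,S\rangle\le\langle\widehat\Theta,S-\Lambda\rangle=p$. Lemma A.1 gives the last claim. ∎

**Lemma A.4.** *Under the conditions of Lemma A.3, for $0\le\lambda\le c$ the uniform estimator satisfies*
$$\mathbb E\sum_i\deg(i)\le\big(1+C(\lambda+\varepsilon)\big)\,n\,\mathbb E\langle\Theta^\star\Xi,\Theta^\star-\widehat\Theta\rangle+Cp.$$

*Proof.* We perturb one column of $X$ without changing its law and measure how much is gained by refitting.

Fix a node $u$ and put $\sigma^2=1/\Theta^\star_{uu}$. The vector $z=\sigma X\Theta^\star e_u$ is $N(0,I_n)$ and is independent of the other columns of $X$. Column $u$ equals $\sigma z$ plus a linear function of those columns. Replace $z$ by $z\cos t+z'\sin t$, where $z'$ is an independent copy. Denote the resulting sample covariance and objective by $S^t$ and $F^t$. Then
$$n(S^t-S)=e_uy^\top X+X^\top ye_u^\top+\|y\|^2e_ue_u^\top,\qquad y=\sigma\big(z'\sin t-z(1-\cos t)\big).$$

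Let $H_t=F^t(\widehat\Theta)-\min F^t\ge0$. The variables $\min F^t$ and $\min F$ have the same law. They are integrable, because $p-\operatorname{tr}\widehat\Theta\le\min F\le\operatorname{tr}S$. Therefore $\mathbb EH_t=\mathbb E\langle\widehat\Theta,S^t-S\rangle$. Using $z^\top X=n\sigma e_u^\top\Theta^\star S$, we obtain
$$\lim_{t\to0}t^{-2}\,\mathbb EH_t=\sigma^2\,\mathbb E\big[\widehat\Theta_{uu}-(\Theta^\star S\widehat\Theta)_{uu}\big]=-\sigma^2\,\mathbb E(\Theta^\star\Xi\widehat\Theta)_{uu}.\tag{6}$$

We next bound $H_t$ from below. Let $N$ consist of $u$ and its estimated neighbors. Let $P$ be $(W_{NN})^{-1}$ padded with zeros. As a Schur complement of $\widehat\Theta$, it has nonpositive off-diagonal entries. The matrix $Q=P-e_ue_u^\top/S_{uu}$ satisfies $QWe_u=0$ and $QWQ=Q$. Set
$$g=X^\top z',\qquad\beta=\frac{\sigma Qg}{nS_{uu}},\qquad U=e_u\beta^\top+\beta e_u^\top.$$
The support of $U$ lies in that of $\widehat\Theta$. So $\widehat\Theta-tU\in\mathcal M^p$ for small $t$, and $\langle S-\Lambda-W,U\rangle=0$ by (2). A second-order expansion of $F^t(\widehat\Theta-tU)$ gives
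$$\liminf_{t\to0}\frac{H_t}{t^2}\ge\frac{2\sigma}n(\beta^\top g+\beta_ug_u)-S_{uu}\beta^\top W\beta=\frac{\sigma^2}{n^2S_{uu}}\big(g^\top Qg+2(Qg)_ug_u\big).$$
Given $X$, the vector $g$ has covariance $nS$. The conditional mean of the right side is therefore
$$\frac{\sigma^2}{nS_{uu}}\big(\langle P,S\rangle-1+2(QS)_{uu}\big).\tag{7}$$

By (2) and the signs of $P$,
$$\langle P,S-\Lambda\rangle\ge\langle P,W\rangle=\deg(u)+1,\qquad(QS)_{uu}=(Q\Lambda)_{uu}\ge-\lambda\|P\|_1.$$
On $\mathcal J$, Lemma A.1 gives $\|P\|_1\le C\langle P,S\rangle$. The bracket in (7) is then at least $(1-C\lambda)\deg(u)-1$. Off $\mathcal J$ we use $H_t\ge0$. Fatou's lemma and (6) yield
$$\mathbb E\Big[1_{\mathcal J}\,\frac{(1-C\lambda)\deg(u)-1}{S_{uu}}\Big]\le-n\,\mathbb E(\Theta^\star\Xi\widehat\Theta)_{uu}.$$
Sum over $u$. The claim follows from $\mathbb E\Xi=0$, the bound $|S_{uu}-1|\le C\varepsilon$ on $\mathcal J$, and $\mathbb P(\mathcal J^c)\le p^{-10}$. ∎

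### A.2 Proofs of Theorem 3.3 and Corollary 3.4

Put $\Delta=\widehat\Theta-\Theta^\star$. Optimality gives $\langle\Delta,S-\Lambda-W\rangle\le0$, so
$$J\le\langle\Delta,\Lambda-\Xi\rangle\le\delta\|\Delta\|_1.$$

Let $T$ be the support of $\Theta^\star$, including the diagonal. Off $T$ we have $\Delta\le0$. Since $1\le h_i\le K$,
$$0\le h^\top\widehat\Theta h\le\mathrm{Cap}+K^2\|\Delta_T\|_1-\|\Delta_{T^c}\|_1.$$
With $\eta=2K^2\delta$, it follows that
$$\delta\|\Delta\|_1\le\delta\,\mathrm{Cap}+\eta\|\Delta_T\|_1.\tag{8}$$

Let $d_0=1/(16K\eta)$. Call $(i,j)\in T$ *light* if $d_id_j\le d_0^2$, and *heavy* otherwise. The indicator matrix of the light pairs has norm at most $d_0$, by the Schur test with the vector $(\sqrt{d_i})$. For the heavy pairs, apply Lemma A.1 to $\widehat\Theta$ and $\Theta^\star$ with $g_i=\sqrt{d_i/d_0}$:
$$\eta\sum_{\text{heavy}}|\Delta_{ij}|\le32K\eta^2\sum_id_i(\Delta_{ii}+2K).$$
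Thus $\eta\|\Delta_T\|_1\le\langle B,\Delta\rangle+64K^2\eta^2s$, where
$$B=\eta\,\operatorname{sign}(\Delta)_{\text{light}}+32K\eta^2\operatorname{diag}(d_i).$$

The hypothesis reads $512K^2\eta^2d\le1$. It gives $\|B\|\le1/(8K)$ and $\|B\|_F^2\le6\eta^2s$. By (4) and (8),
$$\delta\|\Delta\|_1\le\delta\,\mathrm{Cap}+\tfrac12J+112K^2\eta^2s.$$
Since $J\le\delta\|\Delta\|_1$, this proves the theorem. The corollary follows on the event $\mathcal J$ by taking $\delta=C\varepsilon$. ∎

### A.3 Proof of Theorem 3.5

Let $Y=\mathrm{Cap}^{-1}\sum_{i,j}\mu_i\mu_j(\Xi_{ij})_+$. Each $\Xi_{ij}$ is centered, with variance in $[1/n,2/n]$ and fourth moment $O(n^{-2})$. Hence $\mathbb EY\ge c\,\mathrm{Cap}/\sqrt n$ and $\mathbb EY^2\le2\,\mathrm{Cap}^2/n$. By the Paley–Zygmund inequality, there is a universal $c_1\in(0,1)$ such that the event
$$\mathcal A=\{Y\ge c_1\mathrm{Cap}/\sqrt n\}$$
has probability at least $c_1$.

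Put $\theta=c_1/2$ and $B_{ij}=\theta\mu_i\mu_j1\{\Xi_{ij}>0\}/\mathrm{Cap}$. Since $0\le B\le\theta\mu\mu^\top/\mathrm{Cap}$ and $\Sigma\ge0$,
$$\|\Sigma^{1/2}B\Sigma^{1/2}\|_F^2=\operatorname{tr}(B\Sigma B\Sigma)\le\theta^2.$$
By (2), $W-\Sigma\ge\Xi$. Applying (3) to $W$ and $\Sigma$ gives
$$J\ge D(W,\Sigma)\ge\langle B,W-\Sigma\rangle-\theta^2\ge\theta Y-\theta^2.$$
On $\mathcal A$ we have $Y\ge2\theta$, because $\mathrm{Cap}\ge\sqrt n$. So the right side is at least $\theta Y/2\ge\theta^2\mathrm{Cap}/\sqrt n$. ∎

### A.4 Proof of Theorem 4.1

*Upper bound.* On $\mathcal J$, Theorem 3.3 gives
$$\langle\Theta^\star\Xi,\Theta^\star-\widehat\Theta\rangle\le C\varepsilon(\mathrm{Cap}+s\varepsilon).$$
By Hölder's inequality and Lemma A.3, the event $\mathcal J^c$ contributes at most $C\varepsilon p^{-4}$ to the expectation. Now apply Lemma A.4, using $p\le s$ and $\mathrm{Cap}\ge1$.

*Lower bound.* Let $\lambda=0$, and take $B$ and $\mathcal A$ from Appendix A.3. Then $\Theta^\star-B\in\mathcal M^p$. On $\mathcal A$,
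$$F(\Theta^\star)-F(\widehat\Theta)\ge\langle B,\Xi\rangle-D(\Theta^\star-B,\Theta^\star)\ge\theta Y-\theta^2\ge c\,\mathrm{Cap}/\sqrt n.\tag{9}$$

We show that a matrix with few edges cannot gain this much. Round the off-diagonal entries of $\widehat\Theta$ toward zero to multiples of $p^{-6}$. Increase each diagonal entry to such a multiple, by an amount in $[p^{-5},2p^{-5}]$. The result $\Theta'$ satisfies $\Theta'\succeq\widehat\Theta$. On $\mathcal J$ its entries are $O(p)$, and $F(\Theta')\le F(\widehat\Theta)+Cp^{-4}$.

There are at most $p^{C(k+p)}$ such grid matrices with $k$ edges. For each fixed one, the likelihood ratio $\exp\{n(F(\Theta^\star)-F(\Theta'))/2\}$ has mean one. Markov's inequality, a union bound, and $n\le\mathrm{Cap}^2\le p^2$ give
$$n\big(F(\Theta^\star)-F(\widehat\Theta)\big)\le C(|\widehat{\mathcal E}_0|+p)L$$
with probability at least $1-2p^{-10}$. Comparing with (9) proves the claim for large $p$. For bounded $p$ it holds by enlarging $C$. ∎

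### A.5 Proof of Theorem 4.3

Write
$$w=\frac1{n\tau}\asymp\frac\tau L,\qquad q=e^{-n\tau^2/2}=\frac{\sqrt n}p\le p^{-c_0/2}.$$
The eigenvalues of $\Sigma$ lie in $[1/(2K),K]$. Every fixed power of $L$ is $n^{o(1)}$.

For $G\sim N(0,1/n)$, let $\pi(t)=\mathbb P(G>t)$ and $\psi(t)=\mathbb E(G-t)_+$. The usual Gaussian tail estimates give, uniformly for $t\in[\tau/2,C\tau]$,
$$p\psi(t)\asymp L^{-1}q^{t^2/\tau^2-1},\qquad nt\,\psi(t)\le\pi(t)\le C\psi(t)/w.\tag{10}$$
Shifting $t$ by $y$, with $|y|\le2w$, multiplies $\pi(t)$ and $\psi(t)$ by $\exp(O(|y|/w))$.

We prove (i) first, and put $\tau_0=\tau-\lambda\asymp\tau$. Lemma A.5 constructs the thresholds and Lemma A.6 describes the thresholded noise. We then compare $\widehat\Theta$ with the matrix built from them.

**Lemma A.5.** *For large $p$ there is a nonrandom $v>0$ with $\Theta^\star v=\Psi v$, where $\Psi_{ij}=\psi(\lambda+v_iv_j)$. Uniformly in $i$,*
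$$(1-o(1))\sqrt{\tau_0}\le v_i\le C\sqrt{\tau_0}.$$
*The vector $a=\Psi\mathbf 1$ satisfies $a\le K\mathbf 1$ and $\|a-\mu\|_1=o(p)$. Also, $v^\top\Psi v=\tau_0(\mathrm{Cap}+o(p))$.*

*Proof.* Let $v$ minimize the coercive function
$$v^\top\Theta^\star v+\tfrac12\sum_{i,j}\mathbb E(G-\lambda-v_iv_j)_+^2$$
over $v\ge0$. Its gradient is $2(\Theta^\star-\Psi)v$. Since $p\psi(\lambda)\to\infty$, the function decreases from the origin along $\mathbf 1$, so $v\ne0$. If some $v_i$ were zero, the $i$th partial derivative would be negative. Thus $v>0$ and $\Theta^\star v=\Psi v$. It follows that $\Psi\preceq\Theta^\star$. As $\Psi\ge0$ entrywise, $\|\Psi\|\le2K$.

At an index $i_0$ attaining $v_{\min}$, we have $a_{i_0}v_{\min}\le(\Theta^\star v)_{i_0}\le Kv_{\min}$. Since $\psi$ decreases, $a_i\le a_{i_0}\le K$ for all $i$.

*Lower bound on $v$.* Define $\tau_\pm$ by $p\psi(\lambda+\tau_-)=L$ and $p\psi(\lambda+\tau_+)=1/L$. By (10), both equal $(1+o(1))\tau_0$. The set $V=\{j:v_jv_{\min}\le\tau_-\}$ has at most $Kp/L$ elements, because $a_{i_0}\le K$. It indexes the smallest coordinates of $v$, so $\|v_V\|^2\le(K/L)\|v\|^2$.

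Suppose $v_{\min}^2\le\tau_-^2/\tau_+$. Then $\Psi_{ij}\le1/(pL)$ for $i,j\notin V$, and
$$K^{-1}\|v\|^2\le v^\top\Theta^\star v=v^\top\Psi v\le\big(L^{-1}+4K\sqrt{K/L}\big)\|v\|^2.$$
This is false for large $p$, which proves the lower bound.

*Upper bound on $v$.* Let $b=\tau_+/v_{\min}\le(1+o(1))\sqrt{\tau_0}$. If $v_j>b$, then $\Psi_{ij}\le1/(pL)$ for all $i$. Hence $(\Psi v)_i\le Kb+v_{\max}/L$. The identity $v=\Sigma\Psi v$ gives $v_{\max}\le2K^2b$.

*Identification of $a$.* Put $g=v/\sqrt{\tau_0}$. For each $j$, either $g_j=1+o(1)$ or column $j$ of $\Psi$ has entries at most $1/(pL)$. So, uniformly over coordinates,
$$\Psi g=a+o(1),\qquad\Sigma a=g+o(1),\qquad a_i(g_i-1)=o(1).$$
Since $\mu^\top(h-\mathbf 1)=0$,
$$(a-\mu)^\top\Sigma(a-\mu)=a^\top(g-\mathbf 1)-a^\top(h-\mathbf 1)-\mu^\top(g-\mathbf 1)+o(p)\le o(p).$$
Hence $\|a-\mu\|_1=o(p)$, and $g^\top\Psi g=\mathbf 1^\top a+o(p)=\mathrm{Cap}+o(p)$. ∎

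Call a pair $(i,j)$ *far* if $\Sigma_{ij}\le L^{-4}$, and *near* otherwise. Each row has at most $KL^4$ near pairs, including the diagonal. Put $t_{ij}=\lambda+v_iv_j$, so that $(1-o(1))\tau\le t_{ij}\le C\tau$. Define
$$A_{ij}=(\Xi_{ij}-t_{ij})_+\ \text{ on far pairs},\qquad A_{ij}=0\ \text{ on near pairs}.$$

**Lemma A.6.** *Fix $\delta\in(0,1)$. With probability tending to one, the following hold for all indices, with $c$ and $C$ independent of $\delta$.*

1. *$|(Av)_i-(\Psi v)_i|\le CL^{-3}v_i$ and $|(A\mathbf 1)_i-a_i|\le CL^{-3}$.*
2. *Row $i$ of $A$ has at most $C/w$ nonzero entries. At least $(a_i-C\delta)/w$ of them are at least $\delta w$.*
3. *$(A^2)_{ik}\le wn^{-c}$ for $i\ne k$.*
4. *$\langle A,\Sigma A\Sigma-A\rangle=o(pw)$.*
5. *$\langle A,\Theta^\star\Xi\rangle\le\tau(\mathrm{Cap}+C\delta p)$.*

*Proof.* We begin with a Gaussian coupling and a concentration inequality.

Fix $r$ with $r^\top\Sigma r=1$, and put $y=Xr$ and $\gamma=\Sigma r$. Regressing $X$ on $y$ gives
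$$Sr=\gamma\|y\|^2/n+g\|y\|/n,$$
where $g\sim N(0,\Sigma-\gamma\gamma^\top)$ is independent of $y$. With an independent standard normal $g_0$, the vector $(G_j)=(g+g_0\gamma)/\sqrt n$ has law $N(0,\Sigma/n)$. With probability at least $1-p^{-10}$, we have $\max_j|G_j|\le C\tau$ and $|(\Xi r)_j-G_j|\le C(\tau^2+\tau|\gamma_j|)$ for all $j$. In particular,
$$|(\Xi r)_j-G_j|\le CwL^{-3}\quad\text{whenever }|\gamma_j|\le2L^{-4}.\tag{11}$$

Chen et al. (2015, Theorem 1(i)) prove the following. If a centered Gaussian vector $(G_j)$ has correlation matrix $\preceq KI$, then
$$\mathbb E\prod_j\phi_j(G_j)\le\prod_j\big(\mathbb E\phi_j(G_j)^K\big)^{1/K}$$
for all nonnegative measurable $\phi_j$. Let $Y=\sum_jf_j(G_j)$ with $0\le f_j\le1$, and let $M=\mathbb EY$. The inequality gives $\mathbb Ee^{\theta Y}\le\exp\{M(e^{K\theta}-1)/K\}$ for all real $\theta$. By Chernoff's bound, with probability at least $1-p^{-10}$,
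$$|Y-M|\le C(\sqrt{ML}+L).\tag{12}$$

*Items 1 and 2.* Take $r=e_i$. By (11), on far pairs $A_{ij}$ lies between the two quantities $(G_j-t_{ij}\pm CwL^{-3})_+$. Their means are $(1+O(L^{-3}))\Psi_{ij}$. Truncate them at a large multiple $C\tau$, which changes each mean by $O(p^{-10})$, and divide by $C\tau$. Apply (12), with weights $1$ or $v_j/v_{\max}$. After rescaling, the deviations are $O(\sqrt{\tau L}+\tau L)=o(L^{-3})$. The omitted near pairs contribute at most $L^4p^{-1+o(1)}$ to $a_i$, by (10). This proves item 1.

For item 2, apply (12) to the indicators of $G_j>t_{ij}-CwL^{-3}$ and of $G_j>t_{ij}+\delta w+CwL^{-3}$. By (10), the first sum has mean at most $C/w$. The second has mean at least $(a_i-C\delta)/w$. Both deviations are $o(1/w)$.

*Item 3.* Take $r=(e_i+e_k)/\sqrt{2+2\Sigma_{ik}}$, and note that $\Sigma_{ik}\le1-1/(2K)$. If $A_{ij}A_{kj}>0$, then (11) gives $G_j\ge(1+c)\tau$. By (12), there are at most $C(\sqrt n\,q^c+L)$ such $j$. On $\mathcal J$ each contributes at most $C\tau^2$ to $(A^2)_{ik}$. Since $\tau^2\sqrt n\asymp wL^{3/2}$, item 3 follows.

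*Item 4.* The quantity equals
$$\sum_{(i,j)\ne(k,l)}\Sigma_{ik}\Sigma_{jl}A_{ij}A_{kl}.$$
On $\mathcal J$, item 1 gives $\|A\|_F^2\le Cp\tau$. So the terms with $(k,l)=(j,i)$ total at most $CL^{-8}p\tau=o(pw)$.

The other nonzero terms involve two distinct unordered far pairs. For these, $\operatorname{Var}(x_ix_j-x_kx_l)\ge2\lambda_{\min}(\Sigma)^2$. The parallelogram law then gives $\operatorname{Var}(x_ix_j+x_kx_l)\le4-c$. The event $A_{ij}A_{kl}>0$ requires $\Xi_{ij}+\Xi_{kl}\ge(2-o(1))\tau$, so by (5) it has probability at most $q^{1+c}$. The expected total of these terms on $\mathcal J$ is at most $Cp^2\tau^2q^{1+c}=o(pw)$. Markov's inequality gives item 4.

*Item 5.* Write $(\Theta^\star\Xi)_{ij}=\Xi_{ij}+\zeta_{ij}$. Here $\zeta_{ij}$ is the centered empirical mean of $y_ix_j$, where $y_i=(\Theta^\star x)_i-x_i$. The variable $y_i$ is uncorrelated with $x_i$ and has variance at most $K$. Its covariance with $x_j$, for $j\ne i$, is $-\Sigma_{ij}$. For a far pair, therefore,
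$$\operatorname{Var}\big((x_i+\delta y_i/K)x_j\big)\le1+\delta^2/K+o(1).$$
If $A_{ij}>0$ and $\zeta_{ij}>\delta\tau$, then $\Xi_{ij}+\delta\zeta_{ij}/K\ge(1+\delta^2/K-o(1))\tau$. By (5), this has probability at most $q^{1+c_\delta}$ for some $c_\delta>0$. The same bound holds for the event $A_{ij}>\delta\tau$.

By Markov's inequality, these exceptional pairs contribute $o(p\tau)$. On the rest of the support of $A$ we have $(\Theta^\star\Xi)_{ij}\le t_{ij}+2\delta\tau$. Finally, item 1 and Lemma A.5 give
$$\sum_{i,j}A_{ij}t_{ij}=\lambda\mathbf 1^\top A\mathbf 1+v^\top Av=\tau(\mathrm{Cap}+o(p)).\qquad∎$$

**Proof of Theorem 4.3(i).** Steps 1 to 4 take place on the intersection of $\mathcal J$ with the event of Lemma A.6.

*Step 1: a candidate solution.* Put $\eta=L^{-2}$, $A'=(1-\eta)A$, and $\Theta^\circ=\Theta^\star-A'$. By item 1, $(\Theta^\star+CL^{-3}I-A)v\ge0$. Hence $A\preceq(1+CL^{-3})\Theta^\star$ and $\Theta^\circ\succeq\eta\Theta^\star/2$. So $\Theta^\circ\in\mathcal M^p$ and $\|\Theta^\circ\|\le2K$, while $W^\circ=(\Theta^\circ)^{-1}$ has norm at most $C/\eta$. Item 1 also gives
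$$v^\top\Theta^\circ v\le C\eta p\tau=o(pw).\tag{13}$$

By the resolvent identity,
$$Z:=W^\circ-\Sigma-A'=(\Sigma A'\Sigma-A')+\Sigma A'W^\circ A'\Sigma\ge0.$$
The matrices $A$ and $\Sigma$ have bounded row sums, and $\|A\|_{\max}\le C\tau$. Thus $\|A\Sigma e_i\|^2\le C\tau$ and $\|Z\|_{\max}\le C\tau/\eta$.

Items 1 and 3 give $\|A^2\|_F^2\le Cp(\tau^2+wn^{-c})$. By Hölder's inequality for Schatten norms,
$$\langle A,\Sigma A'W^\circ A'\Sigma\rangle\le\frac C\eta\operatorname{tr}\big((A^2)^{3/2}\big)\le\frac C\eta\|A\|_F\|A^2\|_F=o(pw).$$
Together with item 4, this yields
$$\langle A,Z\rangle=o(pw).\tag{14}$$

*Step 2: the estimator is close to the candidate.* Let $T$ consist of the near pairs and the support of $\Theta^\star$. Write
$$W^\circ-(S-\Lambda)+vv^\top=\Gamma+R,$$
where $\Gamma_{ij}=(t_{ij}-\Xi_{ij})_++Z_{ij}$ off $T$, and $\Gamma=0$ on $T$. Then $R=-\eta A$ off $T$, and $|R_{ij}|\le C\tau/\eta$ on $T$. Each row of $T$ has at most $d+KL^4$ elements, so
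$$\|R\|=o(1),\qquad\|R\|_F^2\le C\eta^2p\tau+Cp(d+L^4)\tau^2/\eta^2=o(pw).$$

By the signs, $\langle\Gamma,\widehat\Theta\rangle\le0$. Also $-\langle\Gamma,\Theta^\circ\rangle\le\langle A,Z\rangle$ and $v^\top\widehat\Theta v\ge0$. Put $D^\circ=D(\widehat\Theta,\Theta^\circ)$. The inequality $F(\widehat\Theta)\le F(\Theta^\circ)$ and (4) give
$$D^\circ\le\langle\Gamma+R-vv^\top,\widehat\Theta-\Theta^\circ\rangle\le\langle A,Z\rangle+v^\top\Theta^\circ v+\tfrac12D^\circ+C\|R\|_F^2.$$
By (13) and (14), $D^\circ=o(pw)$.

*Step 3: few candidate edges are missed.* Let $O$ be the set of pairs with $A_{ij}\ge\delta w$ and $\widehat\Theta_{ij}=0$. On $O$ we have $(\widehat\Theta-\Theta^\circ)_{ij}\ge\delta w/2$. Let $B$ equal $\theta\delta w$ on $O$ and zero elsewhere. Since $0\le B\le\theta A$, inequality (4) applies for a small constant $\theta$:
$$\big(\theta/2-8K^2\theta^2\big)\delta^2w^2|O|\le D^\circ/2.$$
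Thus $|O|=o(p/w)$. Item 2 and Lemma A.5 give $\sum_i(\mu_i-w\deg(i))_+\le C\delta p+o(p)$. This sum never exceeds $p$, and $\delta$ is arbitrary. Hence
$$\mathbb E\sum_i(\mu_i-w\deg(i))_+=o(p).\tag{15}$$

*Step 4: closeness in $\ell_1$.* Let $T'$ be the union of $T$ and the support of $A$. It has at most $C/w$ elements per row. Apply (4) with $B=\theta w\operatorname{sign}(\widehat\Theta-\Theta^\circ)$ on $T'$ and zero elsewhere. For every small fixed $\theta>0$,
$$\|(\widehat\Theta-\Theta^\circ)_{T'}\|_1\le D^\circ/(2\theta w)+C\theta p.\tag{16}$$
The left side is therefore $o(p)$. Off $T'$ we have $\Theta^\circ=0$ and $\widehat\Theta\le0$, so
$$0\le v^\top\widehat\Theta v\le v^\top\Theta^\circ v+o(p\tau)-c\tau\|\widehat\Theta_{(T')^c}\|_1.$$
It follows that $\|\widehat\Theta-\Theta^\circ\|_1=o(p)$.

*Step 5: there are few other edges.* By Step 4 and item 5, with probability tending to one,
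$$\langle\Theta^\star\Xi,\Theta^\star-\widehat\Theta\rangle\le\tau\big(\mathrm{Cap}+C\delta p+o(p)\big).$$
By Lemma A.3, the left side divided by $p\tau$ has bounded second moment. Its expectation is thus at most $\tau(\mathrm{Cap}+o(p))$. Lemma A.4 gives
$$\mathbb E\sum_iw\deg(i)\le\sum_i\mu_i+o(p).$$
Combining this with (15) and the identity $|t|=t+2(-t)_+$ proves the limit law. The true graph has at most $pd=o(p/w)$ edges, which gives the count of false edges. ∎

**Proof of Theorem 4.3(ii).** Put $\lambda'=(1+c_0/2)\tau$. Let $A=(\Xi-\lambda')_+$ on far pairs and zero elsewhere. By (11) and (12), with probability tending to one, each row of $A$ has at most $C(\sqrt n\,q^c+L)$ nonzero entries. On $\mathcal J$ this gives $\|A\|=o(1)$ and $\|A\|_F^2=o(pw)$.

With $T$ as in Step 2, write $\Lambda-\Xi=\Gamma+R$, where $\Gamma=0$ on $T$ and $R=-A$ off $T$. Then $\Gamma\ge\lambda-\lambda'$ off $T$, while $\|R\|=o(1)$ and $\|R\|_F^2=o(pw)$. From $F(\widehat\Theta)\le F(\Theta^\star)$ and (4),
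$$\tfrac12D(\widehat\Theta,\Theta^\star)+(\lambda-\lambda')\|\widehat\Theta_{T^c}\|_1=o(pw).$$
The argument for (16), applied to $\Theta^\star$ and $T$, now gives $\|\widehat\Theta-\Theta^\star\|_1=o(p)$. As in Step 5, $\mathbb E\langle\Theta^\star\Xi,\Theta^\star-\widehat\Theta\rangle=o(p\tau)$. Lemma A.4 and $\mathrm{Cap}\ge p/K$ complete the proof. ∎
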